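# Sparsity Can Make the Direct Broyden Method Exponentially Slow on Small Perturbations of the Identity

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sparse direct Broyden method of Cao and Han keeps the sparsity pattern of the Jacobian and converges globally with the Li–Fukushima line search. We show that using the pattern can be exponentially worse than ignoring it. Let $\|F'(x)-I\|\le\varepsilon$ on $\mathbb R^n$, let $B_0=I$, let $R$ be the initial residual norm, and fix the stopping tolerance. The dense method needs $O(R)$ iterations if $\varepsilon\le 1/4$, and the sparse method does so if $\varepsilon\le 1/(4\sqrt n)$. Our main result is that the order $n^{-1/2}$ is sharp. For line search tolerances $\eta_k=O(k^{-2})$ and every large $n$, we construct a banded pattern with at most 13 entries per row on which, for $\varepsilon=C/\sqrt n$, the sparse method needs $\exp(\Theta(R))$ iterations in the worst case. In these examples $B_0$ is the exact Jacobian. The Lipschitz constant of $F'$ and the constants in the exponent depend on $n$ but not on $R$.

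**Keywords:** sparse nonlinear equations; quasi-Newton method; direct tangent condition; nonmonotone line search; global iteration complexity

**MSC:** 65H10; 65K05; 90C53

## 1. Introduction

This paper concerns the system
$$F(x)=0,\qquad x\in\mathbb R^n, \tag{1}$$
where $F$ is continuously differentiable and each component $F_i$ depends only on the variables in a known index set $I_i\ni i$. We write $S_i$ for the coordinate projection onto $I_i$, and $V$ for the space of matrices whose $i$th row is supported in $I_i$ for every $i$.

A quasi-Newton method for (1) takes steps $s_k=-\alpha_kB_k^{-1}F(x_k)$. Broyden's update of $B_k$ [1] fills in the matrix. Schubert [2] kept $B_k$ in $V$ by updating each row separately, and the local convergence of the two methods was analyzed in [3,4]. Line searches that make Broyden-like methods globally convergent are due to Griewank [5] and to Li and Fukushima [6].

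Cao and Han [7] combined the row-wise update with the direct tangent condition $B_{k+1}s_k=F'(x_{k+1})s_k$ of [8] and the line search of [6]. They proved global and superlinear convergence. In their experiments the sparse method generally needed no more iterations than its dense version, and only slightly more than Newton's method. This is what one expects, since the pattern is correct information about the Jacobian. Their theory does not count iterations, however, so it leaves open whether this information can do harm.

Existing complexity results do not decide the question. The explicit rates for Broyden's method in [9] are local. The global bounds of Jiang and Mokhtari [10] allow sparse matrices, but concern an extragradient method whose matrices are constrained to stay bounded. Other derivative-free line search schemes are analyzed in [11,12]. The closest negative result known to us is the exponential complexity of trust-region methods with growing model Hessians [13]. There the matrices are prescribed freely, whereas here the update formula must generate them.

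We compare the sparse and dense methods on a very benign class, the maps with $\|F'(x)-I\|\le\varepsilon\le1/4$ everywhere. With $B_0=I$, $R=\|F(x_0)\|$ and a fixed stopping tolerance, we prove the following.

(a) If the pattern has $m$ distinct row supports and $\varepsilon\le1/(4\sqrt m)$, then $O(R)$ iterations suffice, with a constant independent of $n$. The dense method is the case $m=1$.

(b) Let $\eta_k=O(k^{-2})$, as in the experiments of [7]. For every large $n$ there is a banded pattern on which the sparse method can need $\exp(cR)$ iterations with $\varepsilon=C/\sqrt n$. Here $C$ is absolute, while $c$ and the Lipschitz constant of $F'$ depend on $n$ but not on $R$.

(c) For fixed $n$ and a fixed Lipschitz constant, $\exp(O(R))$ iterations always suffice.

Thus the amount of nonlinearity that the sparse method tolerates can tend to zero as $n$ grows, while that of the dense method does not. The mechanism in (b) is an unbounded drift of $B_k$, reminiscent of parameter drift in adaptive filters [14]. Each row is normalized by its own part of the step, so a row whose variables barely move absorbs errors at full strength. About $\varepsilon^{-2}$ such rows can then take turns spoiling the search direction. As in other worst-case constructions, for example [15], we first prescribe the iterates and then interpolate a function through them.

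Section 2 states the algorithm and proves (a) and (c). Section 3 constructs the pattern and an orbit on which the method stalls. Section 4 steers the method from $B_0=I$ onto this orbit and proves (b). Section 5 contains conclusions.

## 2. Algorithm and Upper Bounds

Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. For a scalar $t$, let $t^+=1/t$ if $t\ne0$, and let $0^+=0$.

**Algorithm 1** (Sparse direct Broyden method [7])

*Step 0.* Fix $\sigma_1,\sigma>0$, $\rho,r\in(0,1)$, $\mathrm{tol}\in(0,1]$, and $\eta_k>0$ with $\eta=\sum_k\eta_k<\infty$. Take $x_0$ and a nonsingular $B_0\in V$. Set $k=0$.

*Step 1.* If $\|F(x_k)\|\le\mathrm{tol}$, stop. Otherwise solve $B_kd_k=-F(x_k)$.

*Step 2.* If $\|F(x_k+d_k)\|\le\rho\|F(x_k)\|-\sigma_1\|d_k\|^2$, put $\alpha_k=1$ and go to Step 4.

*Step 3.* Let $\alpha_k$ be the largest $\alpha\in\{1,r,r^2,\dots\}$ such that
$$\|F(x_k+\alpha d_k)\|\le(1+\eta_k)\|F(x_k)\|-\sigma\|\alpha d_k\|^2. \tag{2}$$

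*Step 4.* Put $s_k=\alpha_kd_k$, $x_{k+1}=x_k+s_k$ and
$$B_{k+1}=B_k+\theta_k\sum_{i=1}^n(\|S_is_k\|^2)^+\,\big[e_i^T(F'(x_{k+1})-B_k)s_k\big]\,e_i(S_is_k)^T. \tag{3}$$
Increase $k$ and return to Step 1.

We take $\theta_k=1$ whenever this makes $B_{k+1}$ nonsingular. Otherwise, in the spirit of [16], we take any $\theta_k\in[3/4,1)$ that does. Such a value exists because the determinant is a polynomial in $\theta_k$ that is nonzero at $0$. The *dense method* is Algorithm 1 with every $I_i=\{1,\dots,n\}$.

**Assumption 1.** $F$ is continuously differentiable, and $F'(x)\in V$ and $\|F'(x)-I\|\le\varepsilon\le1/4$ for all $x\in\mathbb R^n$.

Such a map has a unique zero and bounded level sets. Put $R=\|F(x_0)\|$. As in [6,7], the line search gives
$$\|F(x_k)\|\le e^\eta R,\qquad \sum_k\|s_k\|^2\le\frac{(1+\eta e^\eta)R}{\min\{\sigma_1,\sigma\}}. \tag{4}$$

Let $m\le n$ be the number of distinct sets among $I_1,\dots,I_n$. The next lemma is a form of the standard least-change estimate [3,4].

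**Lemma 1.** *For every $A\in V$,*
$$\|B_{k+1}-A\|_F^2\le\|B_k-A\|_F^2-\frac34\,\frac{\|(B_k-A)s_k\|^2}{\|s_k\|^2}+m\|F'(x_{k+1})-A\|^2. \tag{5}$$

**Proof.** Consider the rows that share one support, with projection $S$. Let $E$ and $D$ be the corresponding blocks of $B_k-A$ and $F'(x_{k+1})-A$. If $Ss_k=0$, the block is unchanged and $Es_k=0$. Otherwise put $v=Ss_k/\|Ss_k\|$. The new block is
$$E(I-vv^T)+\big((1-\theta_k)Ev+\theta_kDv\big)v^T.$$
By orthogonality and convexity, its squared Frobenius norm is at most $\|E\|_F^2-\theta_k\|Ev\|^2+\|Dv\|^2$. Now use $\|Ev\|\ge\|Es_k\|/\|s_k\|$ and sum over the $m$ blocks. □

**Theorem 1.** *Let Assumption 1 hold with $\varepsilon\le1/(4\sqrt m)$. Then Algorithm 1 stops after at most*
$$C\big(1+R+\log(1/\mathrm{tol})+\|B_0-I\|_F^2\big)$$
*iterations, where $C$ depends only on $\sigma$, $r$ and $\eta$.*

**Proof.** Suppose that $K$ iterations are performed. Call $k$ *good* if $\|(B_k-I)d_k\|\le\|d_k\|/3$. Summing (5) with $A=I$ shows that at most $12\|B_0-I\|_F^2+3K/4$ indices are not good.

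For a good $k$ we have $\|d_k\|\le\frac32\|F(x_k)\|$. Hence, for $0<\alpha\le1$,
$$\|F(x_k+\alpha d_k)\|\le(1-\alpha)\|F(x_k)\|+\alpha\left(\tfrac13+\tfrac14\right)\|d_k\|\le(1-\alpha/8)\|F(x_k)\|.$$
So (2) holds once $\alpha\le1/(18\sigma\|F(x_k)\|)$, and $\alpha_k\ge\min\{1,r/(18\sigma\|F(x_k)\|)\}$.

It follows that $\|F(x_k)\|+\log\|F(x_k)\|$ decreases by at least $\frac18\min\{1,r/(18\sigma)\}$ at a good index. At any index it increases by at most $\eta_k(1+e^\eta R)$. It starts below $2R$ and exceeds $\log\mathrm{tol}$ for $k<K$. This bounds the number of good indices, and hence $K$. □

**Remark 1.** For Newton's method with the same line search, every index is good when $\varepsilon\le1/4$. It therefore also needs only $O(1+R+\log(1/\mathrm{tol}))$ iterations.

**Remark 2.** Suppose that one applies the dense update and then sets the entries outside the pattern to zero. This is an orthogonal projection onto $V$, so (5) and Theorem 1 hold with $m=1$. That update is sparse but gives up the tangent condition. The slowdown proved below is thus caused by the row-wise normalization in (3), not by the zeros themselves.

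Without the smallness condition of Theorem 1, the averaging argument of [6] and [7, Lemma 4] gives an exponential bound.

**Theorem 2.** *Let Assumption 1 hold, let $F'$ be $L$-Lipschitz, and let $B_0=I$. Then Algorithm 1 stops after at most $\exp(C(1+R))$ iterations, where $C$ depends only on $n$, $L$ and the parameters of the algorithm.*

**Proof.** Put $\delta_k=\|(F'(x_{k+1})-B_k)s_k\|/\|s_k\|$. We claim that $\delta_k\le1/8$ implies
$$\|s_k\|\ge c_1:=\min\{8\,\mathrm{tol}/11,\ r/(8L),\ 3r/(8\sigma)\}.$$
Indeed, in this case $\frac58\|d_k\|\le\|F(x_k)\|\le\frac{11}8\|d_k\|$, which settles the claim if $\alpha_k=1$. Otherwise $\alpha=\alpha_k/r$ was rejected. If $\|s_k\|\le r/(8L)$, then $F'$ differs from $F'(x_{k+1})$ by at most $1/8$ along the rejected step. Hence
$$\|F(x_k+\alpha d_k)\|\le\|F(x_k)\|-\tfrac38\|\alpha d_k\|.$$
Rejection forces $\sigma\|\alpha d_k\|>3/8$, and the claim follows.

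Let $D_k=\|B_k-F'(x_k)\|_F$. Inequality (5) with $A=I$ gives $D_T\le\sqrt{nT}$ for $T\ge1$. With $A=F'(x_{k+1})$ it gives
$$D_{k+1}^2+\tfrac34\delta_k^2\le(D_k+\sqrt nL\|s_k\|)^2.$$
Put $\gamma=342n+2$. Suppose that all iterations $T\le k<\gamma T$ are performed, and let $P=\sum\|s_k\|^2$ over this window. Induction and the Cauchy–Schwarz inequality yield
$$\tfrac34\sum\delta_k^2\le\Big(D_T+\sqrt nL\sum\|s_k\|\Big)^2\le2nT+2nL^2\gamma TP.$$
Counting separately the indices with $\delta_k>1/8$ and with $\delta_k\le1/8$, we get
$$(\gamma-1)T\le171n(T+L^2\gamma TP)+P/c_1^2.$$
Hence $P\ge\frac12(171nL^2+c_1^{-2})^{-1}$. By (4), only $O(R)$ of the windows $[\gamma^i,\gamma^{i+1})$ can be completed. □

## 3. A Banded Pattern and a Stalling Orbit

Let $M$ be a large integer and $N=4M$. The unknowns are divided into $N$ cells, indexed cyclically by $j$. Cell $j$ contains eight *core* variables
$$y_j\in\mathbb R,\quad p_j\in\mathbb R^2,\quad w_j\in\mathbb R,\quad q_j\in\mathbb R^3,\quad z_j\in\mathbb R.$$
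It also contains a *driver* $a_i$ for each of its core variables $i$, and one *carrier* $u_j$. We call $z_j$ the *clock* of the cell, and write $\xi\in\mathbb R^{8N}$ for the vector of all core variables. Rows are named after variables and have the following supports.

| Row in cell $j$ | Support |
|---|---|
| *main* row $y_j$ | $y_j,p_j,w_j,z_j$, its own driver, $u_j$ |
| the seven other core rows (*auxiliary* rows) | $y_j,p_j,w_j,q_j,z_j,q_{j-1}$, its own driver, $u_j$ |
| driver row $a_i$ | $a_i,u_j$ |
| carrier row $u_j$ | $u_j$ |

There are $68M$ unknowns, at most 13 entries in a row, and at most 17 in a column. If the cells are listed as $1,N,2,N-1,\dots$, the half-bandwidth is at most 50. For general $n$, take $M=\lfloor n/68\rfloor$ and append diagonal rows. These will carry the equations $x_i=0$, solved from the start, so we ignore them. Call this pattern $\mathcal P_n$.

The core will travel around a closed curve on which the residual norm is constant, while only the clocks make progress. Lemma 2 supplies the curve, and its part (iv) is a continuous form of the update of a main row.

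Below, "periodic" means $2\pi$-periodic, and $f$ is *antiperiodic* if $f(\tau+\pi)=-f(\tau)$. We fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals 1 near 0 and is supported in $[0,1)$.

**Lemma 2.** *There is an absolute constant $C_0$ such that each $M\ge C_0$ has a number $v_0>0$ with the following property. For every sufficiently large $H$, there are a smooth map $\Phi:\mathbb R^{8N}\to\mathbb R^{8N}$ and a smooth antiperiodic curve $X$, with cell components $(Y_j,P_j,W_j,Q_j,0)$, such that:*

*(i) $\Phi$ respects the pattern, has bounded second derivatives, and satisfies $\|\nabla\Phi_i-e_i\|\le C_0/\sqrt M$. The map $\Phi(\xi)-\xi$ depends only on the variables $y,p,q$, vanishes when they are all near zero, and has zero clock components.*

*(ii) $\|X'\|\ge v_0$, and the vectors $P_j'$ and $Q_j'$ never vanish.*

*(iii) The only nonzero components of $\Phi(X(\tau))$ are its $y_j$-components $f_j(\tau)$, and $\sum_jf_j^2$ is constant.*

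*(iv) For each $j$, put $v=(Y_j',P_j')$. There are a smooth antiperiodic function $G$, a smooth periodic $b:\mathbb R\to\mathbb R^3$ of mean zero, and a number $\beta$ with $\beta^2\ge2+\max\|b\|^2$, such that*
$$b'=Gv,\quad W_j'=-\frac{b\cdot v}{\sqrt{\beta^2-\|b\|^2}},\quad f_j'=G\,(\|v\|^2+W_j'^2),\quad \operatorname{mean}(Gf_j')=\frac{\beta^2}{H^2}. \tag{6}$$

**Proof.** *Balancing one row.* Fix $\nu\in\{3,5\}$ and put $T=\pi/(2\nu)$. Choose a smooth nondecreasing $\Theta$ with
$$\Theta(0)=\pi/4,\qquad\Theta(\tau+T)=\Theta(\tau)+\pi/2,$$
such that $\Theta'>0$ exactly on $(0,2T/M)+T\mathbb Z$. Independently of $M$, choose a nonzero smooth $T$-periodic $\psi$ supported in $(T/2,T)+T\mathbb Z$, with $|\psi|,|\psi'|\le1$. For $0<\kappa\le1/4$ and $0\le\lambda\le1$, put
$$f=\cos(\Theta+\kappa\lambda\psi),\qquad Y^\circ=\cos(\Theta-\kappa\lambda\psi),$$
$$Z^\circ=(Y^\circ,\kappa\cos\tau,\kappa\sin\tau),\qquad v^\circ=(Z^\circ)',\qquad g=f'/\|v^\circ\|^2.$$
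These functions are antiperiodic because $\nu$ is odd.

Where $\Theta'>0$, we have $f=Y^\circ$ and $0\le g\,(Y^\circ)'\le1$. On the support of $\psi$, the angle $\Theta$ is locally constant and equal to $\pi/4$ modulo $\pi/2$. There the two numbers $\sin(\Theta\pm\kappa\lambda\psi)$ have the same sign and modulus at least $1/2$, so
$$g\,(Y^\circ)'\le-\lambda^2\psi'^2/8.$$
Elsewhere $g=0$. The mean of $g\,(Y^\circ)'$ is therefore positive for $\lambda=0$ and negative for $\lambda=C/\sqrt M$, with a suitable absolute $C$. Fix $\lambda$ between these values so that the mean vanishes. Then, with another absolute constant,
$$\|f-Y^\circ\|_{C^1}\le C\kappa/\sqrt M. \tag{7}$$
The function $g$ has period $2\pi/\nu$, so it is orthogonal to $\cos\tau$ and $\sin\tau$. Thus $gv^\circ$ is $\pi$-periodic with mean zero. Let $b$ be its primitive of mean zero.

*Adding the variable $w$.* For large $\beta$, put
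$$\omega=-\frac{b\cdot v^\circ}{\sqrt{\beta^2-\|b\|^2}},\qquad\vartheta=\frac{\|v^\circ\|^2}{\|v^\circ\|^2+\omega^2},\qquad G=g/\vartheta.$$
Let $(Y,P)$ and $W$ be the antiperiodic primitives of $\vartheta v^\circ$ and $\vartheta\omega$. The first three identities in (6) follow by substitution.

As $\beta\to\infty$, we have $(Y,P,W)\to(Z^\circ,0)$ in $C^2$, and $\operatorname{mean}(Gf')$ tends to a positive limit. For every large $H$, the intermediate value theorem therefore gives a $\beta$ satisfying the last identity in (6), with $\beta\to\infty$ as $H\to\infty$.

*Assembling the cells.* Label the $4M$ cells by the pairs $(\nu,l)$ with $0\le l<2M$. Give cell $(\nu,l)$ the functions just constructed, evaluated at $\tau-lT/M$. Since $f(\tau)^2+f(\tau-T)^2=1$, the sum $\sum_jf_j^2$ is constant.

For small $\kappa$ and then large $H$, the curve $(Y_j)_j$ is $C^2$-close to the curve $Y^*$ with components $\cos\Theta(\tau-lT/M)$. We show that $Y^*$ is embedded and avoids the origin.

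The components $l$ and $l+M$ are the cosine and sine of one angle, so $Y^*\ne0$. For each $\nu$ and $\tau$, one of these angles has positive derivative, so $(Y^*)'\ne0$. If $0<\tau'-\tau\le2T$, one of the angles increases between $\tau$ and $\tau'$ by an amount in $(0,\pi]$. Hence $Y^*(\tau)=Y^*(\tau')$ forces $\tau\equiv\tau'$ modulo $4T=2\pi/\nu$ for both $\nu=3$ and $\nu=5$. This gives $\tau\equiv\tau'$ modulo $2\pi$. Put $v_0=\frac12\min\|(Y^*)'\|$.

For vectors $c_j$ in the unit ball of $\mathbb R^3$, define $Q_j$ by the cyclic system $Q_j=(Q_{j-1}+Y_jc_j)/M$. Explicitly,
$$Q_j=(1-M^{-N})^{-1}\sum_{i=0}^{N-1}M^{-i-1}Y_{j-i}c_{j-i}.$$
By Whitney's projection argument, almost every linear map into $\mathbb R^3$ sends $Y^*$ to an embedded curve that avoids the origin. Fix the $c_j$ so that all $N$ of the maps above do so. For small $\kappa$ and large $H$, each $Q_j$ is then $C^2$-close to a fixed curve of this kind, and (ii) holds.

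*Defining $\Phi$.* Suppose that a smooth curve is $C^2$-close to a fixed embedded closed curve avoiding the origin. A smooth function $\varphi$ on it extends to a smooth compactly supported function that vanishes near the origin and has gradient at most $C\|\varphi\|_{C^1}$. Here $C$ depends only on the fixed curve. To see this, compose $\varphi$ with the nearest-point projection in a tubular neighborhood and cut off.

In this way extend $P_j$ and $W_j$ from the curve $Q_j$ to functions $\tilde P_j$ and $\tilde W_j$. Also extend $(f_j-Y_j)/\kappa$ from the curve $P_j/\kappa$, which is close to the unit circle, to a function $\tilde\psi_j$. Define the components of $\Phi$ in cell $j$ to be
$$y_j+\kappa\tilde\psi_j(p_j/\kappa),\qquad p_j-\tilde P_j(q_j),\qquad w_j-\tilde W_j(q_j),$$
$$q_j-\frac{q_{j-1}+y_jc_j}{M}\Big(1-\chi\big(2\|(y_j,p_j,q_{j-1})\|/\kappa\big)\Big),\qquad z_j.$$
Then (iii) holds, because $\|P_j\|>\kappa/2$.

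By (7), the perturbation in the main row has gradient at most $C/\sqrt M$ for large $H$. In the rows $q_j$ it has gradient at most $C/M$. Both constants are absolute. The gradients of $\tilde P_j$ and $\tilde W_j$ are below $1/M$ if we fix $\kappa$ small enough and then take $H$ large. This proves (i). □

We now discretize the curve. Put
$$h_k=H/\sqrt k,\qquad\tau_1=0,\qquad\tau_{k+1}=\tau_k+h_k.$$
In the rest of this section, implied constants may depend on all fixed data, but not on $k$.

**Lemma 3.** *Let $\Gamma$ be smooth and periodic.*

*(i) There is a sequence with $\Gamma_{k+1}-\Gamma_k=h_k\Gamma'(\tau_k)$ and $\Gamma_k=\Gamma(\tau_k)+O(h_k)$.*

*(ii) If $\Gamma$ has mean zero, then $\sum_{i<k}\Gamma'(\tau_i)=\Gamma(\tau_k)/h_k+O(1)$.*

**Proof.** The increments of $\Gamma(\tau_k)-\frac12h_k\Gamma'(\tau_k)$ equal $h_k\Gamma'(\tau_k)+O(h_k^3)$. The errors are summable, with tail $O(h_k)$. Adding this tail gives (i).

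For (ii), use $1/h_{k+1}-1/h_k=h_k/(2H^2)+O(h_k^3)$ to obtain
$$\frac{\Gamma(\tau_{k+1})}{h_{k+1}}-\frac{\Gamma(\tau_k)}{h_k}=\Gamma'+h_k\Big(\frac{\Gamma''}2+\frac{\Gamma}{2H^2}\Big)+h_k^2\Big(\frac{\Gamma'''}6+\frac{\Gamma'}{2H^2}\Big)+O(h_k^3),$$
with the right side evaluated at $\tau_k$. Both brackets have mean zero. The terms of order $h_k$ have bounded partial sums by (i). Those of order $h_k^2$ do so by (i) and Dirichlet's test. □

**Lemma 4.** *Fix $\Lambda>0$. For all $k$ beyond some $k_*$, there are core points $\xi_k$, with steps $\Delta_k=\xi_{k+1}-\xi_k$, and vectors $b_{j,k}$ supported on $(y_j,p_j,w_j,z_j)$, such that:*

*(i) The $y,p,q$-components of $\xi_k-X(\tau_k)$ are $O(h_k)$, and its $w$-components are $O(\log k)$. Moreover, $\Delta_k=h_kX'(\tau_k)+O(h_k^2)$, and every clock decreases by exactly $\zeta_k=\Lambda h_k^2\|X'(\tau_k)\|^2$.*

*(ii) The $w_j$-entry of $b_{j,k}$ is positive. If $S$ is the projection onto $(y_j,p_j,w_j,z_j)$, then*
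$$b_{j,k}\cdot\Delta_k=0,\quad b_{j,k+1}=b_{j,k}+\frac{G(\tau_k)}{h_k}S\Delta_k,\quad b_{j,k+1}\cdot\Delta_k=h_kf_j'(\tau_k)+O(h_k^2). \tag{8}$$

*(iii) There is $c_*>0$ such that, for $l>k$, the $(p_j,z_j)$-parts of $\xi_k$ and $\xi_l$ are at least $c_*h_k$ apart. If $l>4k$, their clocks differ by at least $c_*$.*

**Proof.** Define the $y,p,q$-components by Lemma 3(i), and define the clocks by their decrements $\zeta_k$. Fix a cell. Let $o_k=(h_kv(\tau_k),-\zeta_k)$ be its step in $(y_j,p_j,z_j)$, and put
$$\hat b_k=\sum_{i<k}G(\tau_i)o_i/h_i.$$
We have $b'=Gv$, and $G\|X'\|^2$ is antiperiodic. Lemma 3 therefore gives
$$h_k\hat b_k=(b(\tau_k),0)+O(h_k).$$

Complete $\hat b_k$ to $b_{j,k}$ by a $w_j$-entry. The first equation in (8) determines the $w_j$-step, and the second determines the next $w_j$-entry. We must show that this recursion continues and has the stated asymptotics.

Let $\Omega_k=\|b_{j,k}\|^2$. Suppose that $k$ is large and $h_k^2\Omega_k\ge1+\max\|b\|^2$. Since $b_{j,k}\perp S\Delta_k$, we have, uniformly,
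$$\Omega_{k+1}-\Omega_k=D(\tau_k,h_k^2\Omega_k)+O(h_k),\qquad D(\tau,t)=G^2\Big(\|v\|^2+\frac{(b\cdot v)^2}{t-\|b\|^2}\Big).$$
By (6), $D(\cdot,\beta^2)=Gf_j'$ has mean $\beta^2/H^2$. By Lemma 3(ii), the sums $\bar\Omega_k=\sum_{i<k}D(\tau_i,\beta^2)$ thus satisfy $h_k^2\bar\Omega_k=\beta^2+O(h_k)$. In the range considered, $D$ is nonincreasing and Lipschitz in $t$. Hence
$$\Omega_{k+1}-\bar\Omega_{k+1}=(1-\ell_k)(\Omega_k-\bar\Omega_k)+O(h_k),\qquad0\le\ell_k=O(h_k^2).$$

Start at a large $k_*$ with $\Omega_{k_*}=\bar\Omega_{k_*}$ and a positive $w_j$-entry. Induction gives $\Omega_k-\bar\Omega_k=O(\sqrt k)$, with a constant independent of $k_*$. Thus $h_k^2\Omega_k=\beta^2+O(h_k)$, and the supposition persists.

The $w_j$-entry has modulus of order $1/h_k$ and changes by $O(1)$ per step, so it stays positive. It equals $\sqrt{\beta^2-\|b(\tau_k)\|^2}/h_k+O(1)$. The $w_j$-step is therefore $h_kW_j'(\tau_k)+O(h_k^2)$. Together with Lemma 3(i) and $\sum_{i<k}h_i^2=O(\log k)$, this proves (i). Finally, $b_{j,k+1}\cdot\Delta_k=G(\tau_k)\|S\Delta_k\|^2/h_k$, and (6) gives the last equation in (8).

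For (iii), choose $\tau_*>0$ such that $P_j'(\tau)\cdot P_j'(\tau')$ has a positive lower bound when $|\tau-\tau'|\le\tau_*$. There are three cases.

- If $\tau_l-\tau_k\le\tau_*$, then $p_j$ has moved by at least a constant times $\tau_l-\tau_k\ge h_k$.
- If $\tau_l-\tau_k>\tau_*$ and $l\le4k$, the clock has moved by at least $\Lambda v_0^2\tau_*h_k/2$.
- If $l>4k$, the clock has moved by at least $\Lambda v_0^2H^2\log4$. □

## 4. The Exponential Lower Bound

We first construct the iterates and matrices, and then fit a map $F$ to them. For $x=(\xi,a,u)$, put
$$\Psi(x)=(\Phi(\xi),0,u),\qquad J(x)=\operatorname{diag}(\Phi'(\xi),I,I).$$
A *formal step* with parameter $\alpha$ leads from $(x,B)$ to $(x+s,B_+)$, where:

- $B,B_+\in V$ are nonsingular;
- $Bs=-\alpha\Psi(x)$;
- row $i$ of $B_+-B$ is a multiple of $S_is$.

Its *defect* in row $i$ is the vector
$$g_i=(\|S_is\|^2)^+\,\big[e_i^T(B_+-J(x+s))s\big]\,S_is.$$
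If $\nabla F_i(x+s)=J(x+s)^Te_i+g_i$ for all $i$, then (3) with $\theta_k=1$ turns $B$ into $B_+$.

Carrier rows will always be rows of the identity, with zero defect. Each matrix is block triangular. It is nonsingular exactly when its core block is nonsingular and its driver rows have nonzero diagonal entries.

The next lemma writes a prescribed matrix into the core block using only small defects.

**Lemma 5.** *Fix $t>0$, a core block $\bar B$ that respects the pattern, and target values for the variables $y,p,w,q$. There is an integer $K_1$ with the following property. Let $U\to\infty$ and $\alpha U\to t$, and let $B^*\to\bar B$ through nonsingular core blocks that respect the pattern. Start with $B=I$, all carriers equal to $-U$, all clocks equal to $U/M$, and all other variables zero. Then, eventually, there are $K_1$ formal steps with parameter $\alpha$ such that:*

*(i) At the end, $y,p,w,q$ have their target values, the clocks equal $U/M$, and the core block is $B^*$. The carrier columns vanish outside the carrier rows.*

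*(ii) All defects have norm at most $C/M$, and those of the last step vanish. Every driver increment has modulus at most $C/M$ times the carrier increment. The constant $C$ is absolute.*

**Proof.** At step $k$, the carriers equal $-U_k=-(1-\alpha)^kU$ and increase by $t_k=\alpha U_k$. Write the core step as $t_k\omega$.

Fix a core row $i$. Write it as $(b,b_a,b_u)$, split into its core, driver and carrier entries. Write the step of its driver as $t_k\mu$, and put $\varphi_k=\Phi_i(\xi_k)/U_k$. The conditions for a formal step in this row are
$$b\cdot\omega+b_a\mu+b_u+\varphi_k=0,\qquad(b,b_a,b_u)_+=(b,b_a,b_u)+\gamma\,(S_i\omega,\mu,1), \tag{9}$$
where $\gamma$ is free. Both $\gamma$ and $\mu$ may depend on $i$.

Over a bounded number of bounded steps, $t_k\to t$ and $\varphi_k\to\varphi$. Here $\varphi=1/M$ in clock rows and $\varphi=0$ in the other rows. The defect has norm at most
$$|\varphi_k|+|\gamma|\,\|(S_i\omega,\mu,1)\|^2+|\nabla\Phi_i\cdot\omega|. \tag{10}$$

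*Stage 1.* In the first step, $B=I$ forces $\omega_i=-\varphi$ and $\mu=0$. Take $\gamma=1/M-\varphi$. In the second step, take $\mu=1/M$ and $\gamma=-1/M$, and solve the equations (9) for $\omega$. This is possible because the core block is $I+O(M^{-2})$ in the maximum row sum norm. The entries of $\omega$ are at most $2/M$ in modulus.

Afterwards $b_u+\varphi=0$ and $b_a=-M^{-2}$. The core block $B'$ is still $I+O(M^{-2})$, and hence is nonsingular.

From now on we prescribe $\omega$ and $\gamma$ and solve (9) for $\mu$. A *pair* consists of a step with data $(\omega,\gamma)$ followed by a step with data $(-\omega,-\gamma)$. It adds $2\gamma S_i\omega$ to $b$ and restores $b_u$. Let $D_0$ and $D$ be large integers.

*Stage 2.* Perform $D_0D^2$ pairs with $\omega=0$ and $\gamma=1/D$.

*Stage 3.* To add a matrix $E$ that respects the pattern to the core block, treat its columns $l$ in turn. For each, perform $D^2$ pairs with $\omega=e_l/D$ and $\gamma=E_{il}/(2D)$. Use this procedure to pass from $B'$ to an intermediate block $B''$, and then from $B''$ to $B^*$.

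Each core determinant met on the way is a polynomial in $B''$. It is nonzero at $B''=B'$ on the first leg, and at $B''=B^*$ on the second. We can therefore choose $B''\to\bar B$ so that none of these determinants vanishes.

*Stage 4.* Move the core to its target in $D$ equal displacements, with $\gamma=0$.

*Stage 5.* Take two steps with $\omega=0$. In the first, choose $\gamma=o(1)$ so that $b_u+\varphi_{k+1}=0$ exactly. The second then has $\mu=0$, and in it we take $\gamma=-b_u$. This leaves $b_u=0$ and has zero defect.

We check solvability and sizes in the limit $U\to\infty$. In this limit, (9) shows that
$$\|b\|^2+b_a^2+(b_u+\varphi)^2$$
increases by at least $\gamma^2$ in each step. In Stage 2, the first step of a pair leaves $b_a$ unchanged, and the second adds $1/(D^2b_a)$ to it. So $|b_a|\ge M^{-2}$ throughout that stage, and at its end the displayed quantity is at least $2D_0$.

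Afterwards, $\|b\|$ and $|b_u+\varphi|$ are bounded independently of $D_0$ and $D$. Fix $D_0$ so large that $|b_a|\ge1$ from then on. The core displacements of a pair cancel in the limit, so the total displacement in Stage 4 is bounded independently of $D$. Stages 2–4 thus consist of $O(D^2)$ steps with $\omega,\gamma,\mu=O(1/D)$.

It remains to specify the driver rows. Let $\mu_k$ be the successive values of $\mu$ for one driver, extended by zero after the last step. At step $k$, let its row be $c_k(1,-\mu_k)$, where
$$c_0=1,\qquad c_{k+1}=c_k\frac{1+\mu_k^2}{1+\mu_k\mu_{k+1}}>0.$$
This row annihilates $(\mu_k,1)$, and its increment is parallel to $(\mu_k,1)$, as required. Its defect has norm at most $|c_{k+1}(\mu_k-\mu_{k+1})-\mu_k|$, which is at most $C/M$ in Stage 1. Since $\sum\mu_k^2$ is bounded independently of $D$, so are the $c_k$. The later defects are therefore $O(1/D)$, and the last one is zero.

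Fix $D$ so large that these bounds and (10) give (ii) with room to spare. The number of steps is now fixed, so the bounds persist for large $U$ by continuity. □

**Theorem 3.** *There is an absolute constant $C_*$ with the following property. Fix the parameters of Algorithm 1, with $\eta_k\le\bar\eta/(k+1)^2$ for some $\bar\eta$. For every $n\ge n_0(r)$ there are $L,c>0$ such that, for every sufficiently large $R$, there are a $C^\infty$ map $F:\mathbb R^n\to\mathbb R^n$ and a point $x_0$ satisfying:*

*(i) $F'$ has exactly the pattern $\mathcal P_n$, is $L$-Lipschitz, and satisfies $\|F'(x)-I\|\le C_*/\sqrt n$ for all $x$.*

*(ii) $\|F(x_0)\|=R$ and $F'(x_0)=I$.*

*(iii) Started from $x_0$ and $B_0=I$, Algorithm 1 has $\theta_k=1$ and*
$$\|F(x_k)\|\ge rR/4\qquad\text{for all }k\le e^{cR}.$$

**Proof.** The run has three phases: waiting, loading and stalling.

We choose the constants in the following order. The integer $M=\lfloor n/68\rfloor$ is large in terms of $r$. Next, $H$ is large. We apply Lemma 4 with
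$$\Lambda=\frac{\sigma}{\varpi\sqrt r},\qquad\varpi=\sqrt{\frac{N}{M^2+1}}.$$
We then choose a large index $k_2\ge k_*$ and small numbers $c_2,c>0$. Finally $R\to\infty$, and $o(1)$ refers to this limit.

**Part 1: waiting.** This phase lets the term $\eta_k\|F(x_k)\|$ in (2) become small. Let $x_0$ have carriers $-U_0$, clocks $U_0/M$ and all other entries zero, with $U_0>0$ chosen so that $\|x_0\|=R$. Let $\alpha$ be the power of $r$ for which
$$R_*:=\sqrt r/(\sigma\alpha)\in(rR/2,R/2].$$
Run Algorithm 1 on the identity map, up to the first index $k_0$ with $\|x_{k_0}\|\le R_*$. In this run $B_k=I$, the iterates stay on one ray, and Step 2 fails.

By (2), $\|s_k\|\le1/\sigma+\sqrt{\eta_kR/\sigma}$. Thus $\|x_{k_0}\|=R_*-O(\sqrt R)$. Moreover, $\|x_k\|\le2R/3$ implies $R/3\le k/\sigma+\sqrt{k\eta R/\sigma}$. Hence
$$\|x_k\|\le2R/3\quad\Longrightarrow\quad k\ge\bar cR, \tag{11}$$
where $\bar c>0$ depends only on $\sigma$ and $\eta$.

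Let $-U$ be the carrier value at $k_0$. Then $\alpha U$ tends to
$$t=\frac{\sqrt r}{\sigma\sqrt{N(1+M^{-2})}}.$$

**Part 2: loading.** Apply Lemma 5, with target values taken from $\xi_{k_2}$. Let $\bar B$ have main rows $b_{j,k_2}$ and zero auxiliary rows. These data determine $K_1$ and the final carrier value. The block $B^*\to\bar B$ is specified in Part 3.

**Part 3: stalling.** We label this phase by the indices $k_2\le k\le K$ of Lemma 4, where $K=k_2+\lceil e^{cR}\rceil$. Translate the clocks so that they start at $U/M$. They change by $O(\log K)$, so they remain positive if $c$ is small.

We first describe the limiting case of parameter zero. Use the points $\xi_k$ and the main rows $b_{j,k}$. Choose each initial auxiliary row in the core block orthogonal to $\Delta_{k_2}$. At step $k$, add to it the multiple of $S_i\Delta_k$ that makes it orthogonal to $\Delta_{k+1}$. For large $k_2$ we have $S_i\Delta_k\cdot S_i\Delta_{k+1}>0$. This operation is therefore a linear isomorphism between the two orthogonal complements. Denote the resulting core blocks by $\tilde B_k$.

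We claim that, for a generic initial choice,
$$\operatorname{rank}\,[\,\tilde B_k\ \ \Phi(\xi_k)\,]=8N\qquad(k_2\le k\le K+1). \tag{12}$$
By the isomorphisms, it suffices to give one admissible choice of auxiliary rows for each single $k$. Let $\Delta^{(j)}$ be the part of $\Delta_k$ in cell $j$.

- Let the six rows $p_j,w_j,q_j$ span the orthogonal complement of $\Delta^{(j)}$ and $e_{w_j}$ within that cell. Together with the main row, they force a kernel vector to equal $\lambda_j\Delta^{(j)}$ in cell $j$, for some scalar $\lambda_j$.
- For $j\ge2$, choose the clock row to impose $\lambda_j=\lambda_{j-1}$. This is possible because its support contains $q_{j-1}$, whose step is nonzero.
- Let the clock row of cell 1 be zero.

The kernel is then spanned by $\Delta_k$, so the other $8N-1$ rows are independent. The $z_1$-component of $\Phi(\xi_k)$ is nonzero, and (12) follows. Fix a generic initial choice so small that all auxiliary rows have norm at most $h_K$ throughout the phase.

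Now let the parameter be a very small power $\alpha'$ of $r$, and modify the construction as follows.

- Multiply the carriers by $1-\alpha'$ at each step. Keep the drivers and their rows fixed, and keep the steps in $y,p,q,z$.
- Determine the $w$-steps from the main rows of $Bs=-\alpha'\Psi(x)$. Update these rows with the same multipliers $G(\tau_k)/h_k$ as before.
- Correct each initial auxiliary row along its projected core step so that its equation holds. Thereafter update it by the multiple of $S_is_k$ that makes its next equation hold.

The entries of core rows in driver columns play no role, because the drivers do not move.

All these finitely many quantities are continuous at $\alpha'=0$, where the carrier entries of the core rows vanish. Hence $\tilde B_k\Delta_k/\alpha'\to-\Phi(\xi_k)$ as $\alpha'\to0$. By (12), every $\tilde B_k$ is onto for small $\alpha'>0$. We have thus obtained formal steps.

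Fix $\alpha'\le h_K^2/R^2$ so small that the estimates of Lemma 4 and the bound on the auxiliary rows persist up to a factor of two. Take the initial core block as $B^*$. Then $B^*\to\bar B$, as Part 2 requires.

By Lemmas 2 and 4,
$$\Phi'(\xi_l)\Delta_k=h_k(\Phi\circ X)'(\tau_k)+O(h_k^2)\qquad(l=k,k+1). \tag{13}$$
Compare this with (8) in the main rows, and with the bound $O(h_K)$ on the auxiliary rows. Every core row contains some $p_j$, so its projected step has order $h_k$. Thus the defects in core rows are $O(h_k)$. The other defects vanish. Take $k_2$ so large that all defects in this phase are below $1/M$.

**Part 4: the map $F$.** For each driver, choose a smooth function $A_i$ of its carrier that is constant near each loading iterate and equals the driver's value there. Let it vanish before the loading phase and be constant after it. By Lemma 5(ii), we can arrange $|A_i'|\le C/M$, with $A_i''$ bounded independently of $R$. The map
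$$F^0(x)=(\Phi(\xi),\,a-A(u),\,u)$$
has value $\Psi$ and Jacobian $J$ at all the iterates constructed.

For each formal step that ends at a point $\bar x$ with nonzero defect $g_i$, add to $F_i^0$ the bump
$$\chi\big(\|S_i(x-\bar x)\|/\varrho\big)\;g_i\cdot(x-\bar x). \tag{14}$$
Take $\varrho=t/4$ in the loading phase, and $\varrho=c_2h_k$ at the stalling iterate with label $k$. The bump has value zero and gradient $g_i$ at $\bar x$. Its value, gradient and Hessian are bounded by absolute multiples of $\|g_i\|\varrho$, $\|g_i\|$ and $\|g_i\|/\varrho$.

Loading iterates are separated by $t+o(1)$ in the carrier, and the last one needs no bump. Stalling iterates are separated by Lemma 4(iii). So, for small $c_2$, the bumps in any one row have disjoint supports, and none contains another iterate.

To make the pattern exact, add one more bump to each non-carrier row. Give it radius 1, center it at carrier value 2, and let its gradient there be small with no zero entry in $I_i$. It is never met, because all trial points have nonpositive carriers. Call the resulting map $F$.

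Every row of $F'-I$ has norm at most $C/\sqrt M$, with $C$ absolute, and every column belongs to at most 17 supports. Thus
$$\|F'-I\|\le\sqrt{17}\,C/\sqrt M\le C_*/\sqrt n.$$
The ratios $\|g_i\|/\varrho$ are bounded independently of $R$, so the second derivatives of $F$ are too. At points of the initial ray with norm at least $\|x_{k_0}\|$, we have $F(x)=x$ and $F'(x)=I$. This proves (i) and (ii).

**Part 5: the line search.** The constructed directions and matrices are those of Algorithm 1, provided that it selects the constructed step lengths. Step 2 always fails, since the carrier part of $d_k$ has norm of order $R$. It remains to check (2). We use the expansion
$$\|P+D\|=\|P\|+\frac{P\cdot D}{\|P\|}+O\Big(\frac{\|D\|^2}{\|P\|}\Big), \tag{15}$$
which is valid for all vectors $D$ and all $P\ne0$.

Consider first a waiting step with $\|x_k\|>R_*+R^{2/3}$. A trial point at which $F$ differs from the identity is more than $R^{2/3}$ away. It fails (2) for either map, because the right side of (2) is negative. So the step length is the one in Part 1.

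Consider next the remaining waiting steps and the loading steps. Put $s=\alpha d_k$, and let $e$ be the unit vector supported on the carriers with equal positive entries. With absolute implied constants,
$$F(x_k)=\|F(x_k)\|\big(-e+O(1/M)\big),\qquad s=\frac{\sqrt r}\sigma\big(e+O(1/M)\big).$$
Also $\eta_k\|F(x_k)\|=o(1)$ by (11). For $\lambda\ge1$, part (i) and (15) give
$$\|F(x_k+\lambda s)\|-(1+\eta_k)\|F(x_k)\|=-\sigma\|s\|^2\big(\lambda r^{-1/2}+\lambda^2\vartheta\big), \tag{16}$$
where $\vartheta=O(M^{-1/2})+o(1)$ uniformly in $\lambda$.

Whenever (16) holds with $|\vartheta|<1-\sqrt r$, test (2) accepts $\lambda=1$ and rejects every $\lambda\ge1/r$. Hence $\alpha$ is selected if $M$ is large in terms of $r$. The same computation applies to the identity map, so the late waiting steps agree with Part 1.

Finally, consider the stalling step with label $k$. For $1\le\lambda\le1/\alpha'$, put $D=F(x_k+\lambda s_k)-F(x_k)$. The trial point lies beyond all loading bumps. Its clocks are below those of $x_k$, so by Lemma 4(iii) it can meet only stalling bumps with labels $l\ge k/4$. These have values $O(c_2h_k^2)$. Using (13) and Taylor's formula for $\Phi$, we obtain the following estimates.

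| Row | Component of $F(x_k)$ | Component of $D$ |
|---|---|---|
| main | $f_j(\tau_k)+O(h_k)$ | $\lambda h_kf_j'(\tau_k)+O(\lambda^2h_k^2)$ |
| $p_j,w_j,q_j$ | $O(\log k)$ | $O(\lambda^2h_k^2)$ |
| clock | $U/M+O(\log k)$ | $-\lambda\zeta_k+O(c_2h_k^2)$ |
| driver | $0$ | $0$ |
| carrier | $-U(1+o(1))$ | $O(\lambda h_K^2/R)$ |

The implied constants do not depend on $k_2$, $c_2$, $c$ or $R$.

In the inner product in (15), the terms of order $h_k$ cancel because $\sum_jf_jf_j'=0$. Since $\log k\le cR+O(1)$, we get
$$\|F(x_k+\lambda s_k)\|-\|F(x_k)\|=-\lambda\varpi\zeta_k+\big(O(c_2+c)+o(1)\big)\lambda^2h_k^2.$$
By the choice of $\Lambda$,
$$\varpi\zeta_k=\sigma r^{-1/2}\|s_k\|^2\,(1+O(h_k)).$$

For large $R$, the true iteration number is at least $\max\{k,\bar cR\}$. The nonmonotone allowance in (2) is therefore at most $\bar\eta/(\bar ck)$, whereas $\|s_k\|^2\ge v_0^2H^2/(2k)$. Thus (16) holds for $s=s_k$, with the allowance taken at the true iteration number and with
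$$|\vartheta|\le\frac{2\bar\eta}{\bar c\sigma v_0^2H^2}+O(h_{k_2}+c_2+c)+o(1).$$
Choose $H$ so that the first term is below $(1-\sqrt r)/3$. This is possible because $v_0$ does not depend on $H$. Then choose $k_2$, $c_2$ and $c$ so that the second term is also below $(1-\sqrt r)/3$. For large $R$, the line search selects $\alpha'$.

Algorithm 1 therefore follows the constructed sequence for more than $e^{cR}$ iterations, and all its matrices are nonsingular with $\theta_k=1$. Throughout, the carriers alone contribute at least $rR/4$ to the residual norm. This proves (iii). □

**Corollary 1.** *Fix the parameters as in Theorem 3. Let $n$ be large, and let $L$ be at least the constant given there. Consider all maps that satisfy Assumption 1 for the pattern $\mathcal P_n$ and have an $L$-Lipschitz Jacobian, and all starts with $\|F(x_0)\|=R$ and $B_0=I$. As $R\to\infty$, the worst-case numbers of iterations are as follows.*

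| Range of $\varepsilon$ | Sparse method | Dense method | Newton's method, same line search |
|---|---|---|---|
| $\varepsilon\le1/(4\sqrt n)$ | $\Theta(R)$ | $\Theta(R)$ | $\Theta(R)$ |
| $C_*/\sqrt n\le\varepsilon\le1/4$ | $\exp(\Theta(R))$ | $\Theta(R)$ | $\Theta(R)$ |

*Only the constants in the exponential entry depend on $n$ and $L$.*

**Proof.** The upper bounds are Theorem 1, Remark 1 and Theorem 2. The linear lower bounds follow from (11), applied to the identity map. The exponential lower bound is Theorem 3. □

## 5. Conclusions

A correct sparsity pattern can make the direct Broyden method exponentially slower than its dense version. This happens on banded systems whose Jacobian is within $C_*/\sqrt n$ of the identity, starting from the exact Jacobian. Below $1/(4\sqrt n)$, no pattern causes such a slowdown. The cause is the row-wise normalization with which the sparse least-change update enforces the tangent condition.

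The lower bound is a worst-case statement in exact arithmetic. It is proved for the pattern $\mathcal P_n$ and for $\eta_k=O(k^{-2})$, with a map that depends on $R$. Its matrices are nonsingular but badly conditioned, so it does not cover restarts or the determinant-ratio safeguard in [7, Remark 1]. We have not proved it for Schubert's secant update or for the tridiagonal pattern, and both cases are left open.
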